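\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{The Worst-Case Quantum Storage of Secret Sharing\\ with Classical and Quantum Shares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum secret is shared perfectly among $N_1$ classical shares and $N_2$ quantum shares. We ask how much quantum storage this takes when the number and the sizes of the classical shares are unrestricted. We show that a tuple of quantum share rates suffices for every feasible access structure if and only if, for each $k$, any $k$ quantum shares together hold at least $2^k-1$ qubits per secret qubit. The worst-case total is thus exactly $2^{N_2}-1$. It is achieved by a stabilizer code and is forced by one access structure with $2^{N_2-1}-1$ classical shares, whose entire share rate region we determine. Next, we give a non-stabilizer scheme in which each quantum share stores a pointer into a large table of decoys kept by the classical shares. It shows that the classical shares raise each quantum share rate by at most $4t$, where $t$ is a biclique number of the access structure. Finally, for all large $N_2$ we exhibit an access structure with at most $2^{N_2}$ classical shares for which a total quantum rate of $O(N_2^6)$ is achievable, while every stabilizer scheme, of any qudit dimension and any secret length, needs $\Omega(2^{N_2}/N_2^{16})$. Up to a factor polynomial in $N_2$, no larger gap is possible.
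\end{abstract}

\newpage
\allowdisplaybreaks
\section{Introduction}

If classical storage is free, how many qubits does it take to share one qubit? One might hope that the classical shares can then be ignored, but a small example of Sun \cite{Sun} shows otherwise. Suppose that a quantum share $Q_1$ must recover the secret together with either a classical share $Y_1$ or a second quantum share $Q_2$, and must learn nothing alone. Then $Q_1$ and $Q_2$ need $3$ qubits in total, however large $Y_1$ is. The two optimal allocations are $(1,2)$, where $Q_2$ stores the key of a quantum one-time pad, and $(2,1)$, where that key is superdense coded. The same constraint appears in all five access structures of Theorem 4 of \cite{Sun}, which have two shares of each kind.

We show that $3$ is the number of non-empty subsets of two quantum shares. For any number of shares there is a code with one qubit for each non-empty set of quantum shares, stored at a member of that set. This code serves every feasible access structure, and in the worst case none of its qubits can be saved. On particular access structures, however, the whole class of stabilizer codes can be exponentially wasteful.

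\subsection{Quantum Storage in Secret Sharing}

In quantum secret sharing \cite{HBB, CGL}, qualified sets of shares recover a quantum state and all other sets learn nothing about it. Classical shares were brought into the problem in order to save quantum resources \cite{Nascimento, Singh_Srikanth, Fortescue_Gour}. Sun \cite{Sun} fixed which shares are classical and asked for the optimal share rate region. He proved that an access structure is feasible exactly when any two qualified sets contain a common quantum share. He also found the region for twin threshold structures and for structures with at most two shares of each kind. When all shares are quantum, general constructions are due to Gottesman \cite{Gottesman} and Smith \cite{Smith}, and Sun and Jafar \cite{Sun_Jafar} solved the related erasure problem for several families of storage graphs. We consider arbitrary feasible access structures and study the rates of the quantum shares.

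Our first two results settle the worst case. Theorem \ref{thm:univ} identifies the quantum rate tuples that suffice for all access structures. Theorem \ref{thm:ext} gives the full region, classical rates included, of a structure that forces all the bounds at once. The converse adapts the chain argument of Csirmaz \cite{Csirmaz}, who showed that $k$ participants of a classical scheme may need about $2^k$ times the secret size in total. An exponential upper bound already follows by combining known constructions. What is new is a code that meets the converse exactly, for every group of quantum shares, including structures in which no quantum share lies in all qualified sets. Its operators are those of the quantum Reed--Muller and gauge color codes \cite{Steane, Bombin}.

Our other two results concern individual access structures. The usual way to handle classical shares is to encrypt the secret and share the key by a linear scheme, which may put many key pieces in each quantum share. Theorem \ref{thm:pointer} replaces all these pieces by one pointer. The pieces form one row of a table that is spread over the classical shares, and the other rows are decoys. Hiding data among decoys is an old idea, used for example in the fuzzy vault \cite{Juels_Sudan}. Here the decoys are partially erased shifts of the true row, with multiplicities chosen to make security perfect. Theorem \ref{thm:gap} shows that this scheme can reduce the quantum storage from $2^{N_2}/\mathrm{poly}(N_2)$, which all stabilizer codes need, to $\mathrm{poly}(N_2)$.

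Large gaps between linear and general schemes are known classically. Some come from combining fields of different characteristics \cite{Beimel_Weinreb, BBPT, Pitassi_Robere}. Those for conditional disclosure of secrets \cite{LVW} hold for short secrets and disappear for long ones \cite{Applebaum_Arkis}. The gap in Theorem \ref{thm:gap} comes from a different mechanism, holds for every secret length, and has the largest possible exponent in $N_2$. Its lower bound uses the rank argument of Haemers \cite{Haemers}, which is also used in index coding \cite{Lubetzky_Stav}.

Two limitations should be stated. Both lower bounds use exponentially many classical shares. They are exponential in $N_2$ and not in $N_1+N_2$, so they do not improve lower bounds stated in terms of the total number of shares, such as \cite{Williamson}. Also, the exact region of an arbitrary given access structure remains open.

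\section{Problem Statement}

We use the model of \cite{Sun}. The secret $Q_0$ has $\lambda_0$ qudits of dimension $q$ and is maximally entangled with a reference system $R$. A scheme is a CPTP map from $Q_0$ to classical shares $\mathcal{Y}=\{Y_1,\cdots,Y_{N_1}\}$ and quantum shares $\mathcal{Q}=\{Q_1,\cdots,Q_{N_2}\}$. Share $Y_i$ has $\lambda_i^Y$ $q$-ary digits and share $Q_j$ has $\lambda_j^Q$ qudits. By the Choi correspondence, specifying a scheme is the same as specifying a state $\rho$ of $\mathcal{Y}R\mathcal{Q}$ that is classical on $\mathcal{Y}$ and maximally mixed on $R$. Entropies refer to $\rho$ and are in $q$-ary units, so $H(R)=\lambda_0$. We write $[N]=\{1,\cdots,N\}$, $Y_{\mathcal{I}}=\{Y_i:i\in\mathcal{I}\}$ and $Q_{\mathcal{J}}=\{Q_j:j\in\mathcal{J}\}$. The symbol $\subset$ allows equality.

An {\em access structure} $\mathcal{A}$ is a non-empty family of share sets that is closed under taking supersets. Its members are {\em qualified} and the other share sets are {\em forbidden}. We denote the family of minimal qualified sets by $\mathcal{D}$ and the family of maximal forbidden sets by $\mathcal{S}$. A scheme for $\mathcal{A}$ must satisfy the decoding and security constraints
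\begin{eqnarray}
I(R;D) &=& 2\lambda_0, \quad \forall D\in\mathcal{A}, \label{dec}\\
I(R;S) &=& 0, \quad \forall S\notin\mathcal{A}. \label{sec}
\end{eqnarray}
We call $\mathcal{A}$ {\em feasible} if $D_1\cap D_2\cap\mathcal{Q}\neq\emptyset$ for all $D_1,D_2\in\mathcal{A}$. By Theorem 1 of \cite{Sun}, these are the structures that have a scheme.

The share rates are $R_i^Y=\lambda_i^Y/\lambda_0$ and $R_j^Q=\lambda_j^Q/\lambda_0$. A rate tuple is {\em achievable} if it dominates the rates of some scheme, with any $q$ and $\lambda_0$. The closure of the set of achievable tuples is $\mathcal{R}^*(\mathcal{A})$. The {\em quantum rate region} $\mathcal{R}^Q(\mathcal{A})$ is the closure of the projection of $\mathcal{R}^*(\mathcal{A})$ onto $(R_1^Q,\cdots,R_{N_2}^Q)$. Thus classical shares are finite but are not charged. The {\em quantum storage} $\sigma(\mathcal{A})$ is the infimum of $\sum_j R_j^Q$ over all schemes for $\mathcal{A}$.

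A Pauli operator is a tensor product of operators $X^aZ^b$ with $a,b\in\mathbb{Z}_q$. A {\em stabilizer scheme} is one whose state $\rho$ is proportional to the projector onto a joint eigenspace of commuting Pauli operators on $\mathcal{Y}R\mathcal{Q}$. Any integer $q\geq2$ is allowed. Codes over $\mathbb{F}_{p^e}$ are included by viewing each symbol as $e$ symbols of size $p$. Any combination of the quantum one-time pad, linear secret sharing, superdense coding and CSS codes over a common finite field is of this form. The infimum of $\sum_jR_j^Q$ over stabilizer schemes for $\mathcal{A}$ is denoted by $\sigma_{\mathrm{stab}}(\mathcal{A})$.

\section{Results}

For $N_2\geq1$, define
\begin{eqnarray}
\mathcal{U}=\Big\{(R_1^Q,\cdots,R_{N_2}^Q):~\sum_{j\in\mathcal{J}}R_j^Q\geq2^{|\mathcal{J}|}-1,~\forall\mathcal{J}\subset[N_2]\Big\}. \label{U}
\end{eqnarray}
The first theorem says that $\mathcal{U}$ is the set of quantum rate tuples that are always sufficient.

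\begin{theorem}\label{thm:univ}
Fix $N_2\geq1$ and let $\mathcal{A}$ range over all feasible access structures with $N_2$ quantum shares and any number of classical shares. Then
\begin{eqnarray}
\bigcap_{\mathcal{A}}\mathcal{R}^Q(\mathcal{A})=\mathcal{U}, \qquad \max_{\mathcal{A}}\sigma(\mathcal{A})=\max_{\mathcal{A}}\sigma_{\mathrm{stab}}(\mathcal{A})=2^{N_2}-1.
\end{eqnarray}
Moreover, every such $\mathcal{A}$ has a stabilizer scheme for a one-qubit secret whose quantum shares have $1,2,4,\cdots,2^{N_2-1}$ qubits, in any prescribed order.
\end{theorem}

Theorem \ref{thm:univ} is proved in Section \ref{proof:univ}.

\vspace{0.1in}
One access structure accounts for all the constraints in (\ref{U}). It has a classical share $Y^{A}$ for each set $A$ with $1\in A\subsetneq[N_2]$, so $N_1=2^{N_2-1}-1$, and its minimal qualified sets are
\begin{eqnarray}
\mathcal{D}=\big\{\mathcal{Q}\big\}\cup\big\{\{Y^A\}\cup Q_A:~1\in A\subsetneq[N_2]\big\}. \label{ext}
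\end{eqnarray}

\begin{theorem}\label{thm:ext}
For the access structure (\ref{ext}),
\begin{eqnarray}
\mathcal{R}^*=\Big\{(R_1^Y,\cdots,R_{N_1}^Y,R_1^Q,\cdots,R_{N_2}^Q):~R_i^Y\geq2~\forall i,~(R_1^Q,\cdots,R_{N_2}^Q)\in\mathcal{U}\Big\}.
\end{eqnarray}
\end{theorem}

Theorem \ref{thm:ext} is proved in Section \ref{proof:ext}. The case $N_2=2$ is Theorem 3 of \cite{Sun}.

\vspace{0.1in}
We now turn to a given feasible structure $\mathcal{A}$. Making all its classical shares public leaves the structure $\mathcal{A}_Q=\{D\cap\mathcal{Q}:D\in\mathcal{A}\}$, which has only quantum shares. For $D\in\mathcal{D}$ and $S\in\mathcal{S}$, write
\begin{eqnarray}
D\sim S \quad\mbox{if}\quad D\cap\mathcal{Y}\subset S. \label{adj}
\end{eqnarray}
In words, $S$ lacks only quantum shares of $D$. The {\em biclique number} $t(\mathcal{A})$ is the largest $t$ for which there are distinct $D_1,\cdots,D_t\in\mathcal{D}$ and distinct $S_1,\cdots,S_t\in\mathcal{S}$ with $D_a\sim S_b$ for all $a,b$. It bounds what the classical shares add to the quantum rates.

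\begin{theorem}\label{thm:pointer}
For every feasible access structure $\mathcal{A}$, with $t=t(\mathcal{A})$,
\begin{eqnarray}
\mathcal{R}^Q(\mathcal{A}_Q)+(4t,\cdots,4t)~\subset~\mathcal{R}^Q(\mathcal{A})~\subset~\mathcal{R}^Q(\mathcal{A}_Q). \label{sandwich}
\end{eqnarray}
\end{theorem}

Theorem \ref{thm:pointer} is proved in Section \ref{proof:pointer}. Note that $t$ can be small even when a typical $D$ is adjacent to exponentially many $S$, and vice versa. The last theorem shows that no bound of this kind holds for stabilizer schemes.

\begin{theorem}\label{thm:gap}
For every sufficiently large $N_2$, there is a feasible access structure $\mathcal{A}$ with $N_2$ quantum shares and $N_1\leq2^{N_2}$ classical shares such that
\begin{eqnarray}
\sigma(\mathcal{A})\leq4N_2^6+1, \qquad \sigma_{\mathrm{stab}}(\mathcal{A})\geq\frac{2^{N_2}}{10N_2^{16}}-1. \label{gap}
\end{eqnarray}
\end{theorem}

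Theorem \ref{thm:gap} is proved in Section \ref{proof:gap}. Every feasible structure has $\sigma\geq1$ and, by Theorem \ref{thm:univ}, $\sigma_{\mathrm{stab}}<2^{N_2}$. Hence the largest value of $\sigma_{\mathrm{stab}}/\sigma$ with $N_2$ quantum shares is $2^{N_2-O(\log N_2)}$. The powers of $N_2$ in (\ref{gap}) have not been optimized.

\section{Proof of Theorem \ref{thm:univ}}\label{proof:univ}

The inclusion $\bigcap_{\mathcal{A}}\mathcal{R}^Q(\mathcal{A})\subset\mathcal{U}$ and the lower bound on the two maxima follow from the converse in Section \ref{conv:ext}. Here we prove achievability.

\subsection{The Subset Code}

Take one qubit for each non-empty $U\subset[N_2]$ and store it in the share $Q_{\max U}$. Then $Q_j$ has $2^{j-1}$ qubits. Let $X_U,Z_U$ be the Pauli operators of qubit $U$. For $A\subset[N_2]$, set
\begin{eqnarray}
\bar X_A=\prod_{\emptyset\neq U\subset A}X_U, \qquad \bar Z_A=\prod_{\emptyset\neq U\subset A}Z_U.
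\end{eqnarray}
Both operators act only on $Q_A$. The supports of $\bar X_A$ and $\bar Z_B$ have $2^{|A\cap B|}-1$ qubits in common, so
\begin{eqnarray}
\bar X_A\mbox{ and }\bar Z_B\mbox{ anticommute}\quad\Leftrightarrow\quad A\cap B\neq\emptyset. \label{anti}
\end{eqnarray}

Let $\mathcal{T}$ be a family of non-empty, pairwise intersecting subsets of $[N_2]$. Give each $A\in\mathcal{T}$ a two-bit {\em key} $(\alpha_A,\beta_A)$. With $R$ a single qubit, define for $\mathcal{K}\subset\mathcal{T}$
\begin{eqnarray}
\omega^{\mathcal{K}}=\frac{1}{\dim(R\mathcal{Q})}\prod_{A\in\mathcal{K}}\big(I+(-1)^{\alpha_A}X_R\bar X_A\big)\big(I+(-1)^{\beta_A}Z_R\bar Z_A\big). \label{omega}
\end{eqnarray}
By (\ref{anti}) all factors commute, so $\omega^{\mathcal{K}}\geq0$. A product of $\bar X_A$ over a non-empty collection of distinct sets $A$ is not the identity, because it acts on the qubit indexed by a maximal set of the collection. The same holds for $\bar Z_A$. Hence every term in the expansion of (\ref{omega}), other than the identity, vanishes when $\mathcal{Q}$ is traced out. So $\omega^{\mathcal{K}}$ is a state and its marginal on $R$ is maximally mixed.

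For given keys, the encoder is the channel with Choi state $\omega^{\mathcal{T}}$. Averaging $\omega^{\mathcal{T}}$ over independent uniform keys of the sets outside $\mathcal{K}$ gives $\omega^{\mathcal{K}}$.

\begin{lemma}\label{lem:code}
Let $B\subset[N_2]$, and fix the keys of the sets in $\mathcal{K}$. If $B$ contains a member of $\mathcal{K}$, then $I(R;Q_B)=2$ in the state $\omega^{\mathcal{K}}$. Otherwise $I(R;Q_B)=0$.
\end{lemma}

\begin{proof}
Suppose $A\in\mathcal{K}$ and $A\subset B$. The operators $\bar X_A,\bar Z_A$ anticommute and square to the identity, so they are the Pauli operators of a qubit subsystem of $Q_A$. In $\omega^{\mathcal{K}}$, the observables $X_R\bar X_A$ and $Z_R\bar Z_A$ have the definite values $(-1)^{\alpha_A}$ and $(-1)^{\beta_A}$. Thus this qubit forms a Bell pair with $R$.

Otherwise $C=[N_2]\setminus B$ meets every member of $\mathcal{K}$. By (\ref{anti}), $X_R\bar X_C$ and $Z_R\bar Z_C$ commute with $\omega^{\mathcal{K}}$. Since $\bar X_C$ and $\bar Z_C$ act only on $Q_C$, the marginal on $RQ_B$ is invariant under conjugation by $X_R$ and by $Z_R$. It is therefore the product of the maximally mixed state on $R$ with a state of $Q_B$.
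\end{proof}

\subsection{Distributing the Keys}

Let $\mathcal{A}$ be feasible. For $\mathcal{I}\subset[N_1]$, put $\mathcal{K}_{\mathcal{I}}=\{A:Y_{\mathcal{I}}\cup Q_A\in\mathcal{A}\}$. By feasibility, the members of $\mathcal{T}=\mathcal{K}_{[N_1]}$ are non-empty and pairwise intersecting. Use the subset code for $\mathcal{T}$.

Set the keys of the sets in $\mathcal{K}_{\emptyset}$ to zero, and draw the other keys independently and uniformly. Share the key of each $A\in\mathcal{T}\setminus\mathcal{K}_{\emptyset}$ among the classical shares by the standard scheme \cite{ISN, Benaloh_Leichter}: for every minimal $\mathcal{I}$ with $A\in\mathcal{K}_{\mathcal{I}}$, split the key into fresh uniform additive pieces, one for each member of $Y_{\mathcal{I}}$.

For any $\mathcal{I}$, the shares $Y_{\mathcal{I}}$ determine the keys of the sets in $\mathcal{K}_{\mathcal{I}}$. Given $Y_{\mathcal{I}}$, the remaining keys are still independent and uniform. The conditional state of $R\mathcal{Q}$ is therefore $\omega^{\mathcal{K}_{\mathcal{I}}}$. In particular $I(R;Y_{\mathcal{I}})=0$, and Lemma \ref{lem:code} gives
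\begin{eqnarray}
I(R;Y_{\mathcal{I}},Q_B)=I(R;Q_B\mid Y_{\mathcal{I}})=\left\{\begin{array}{ll}2,&B\in\mathcal{K}_{\mathcal{I}},\\0,&B\notin\mathcal{K}_{\mathcal{I}},\end{array}\right.
\end{eqnarray}
because $\mathcal{K}_{\mathcal{I}}$ is closed under supersets. These are (\ref{dec}) and (\ref{sec}).

The classical shares are uniform on a binary linear space, and each key bit is a linear function of them. So each sign in (\ref{omega}) can be replaced by a product of $Z$ operators on $\mathcal{Y}$, and the scheme is a stabilizer scheme.

Relabeling the quantum shares gives every permutation of $(1,2,\cdots,2^{N_2-1})$. The function $\mathcal{J}\mapsto2^{|\mathcal{J}|}-1$ is supermodular and vanishes on $\emptyset$. By Edmonds' greedy theorem \cite{Edmonds}, the vertices of $\mathcal{U}$ are the vectors of increments of this function along maximal chains of subsets, which are exactly these permutations. Every point of $\mathcal{U}$ dominates a convex combination of vertices. Space sharing now gives $\mathcal{U}\subset\mathcal{R}^Q(\mathcal{A})$.

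\section{Proof of Theorem \ref{thm:ext}}\label{proof:ext}

\subsection{Converse}\label{conv:ext}

We use strong subadditivity, the bound $I(P;P'\mid P'')\leq2\log_q\dim P$, and the fact that $H(P\mid P')\geq0$ if $P$ or $P'$ is classical \cite{Wilde}.

The classical rates are bounded as in \cite{Sun}. For $1\in A\subsetneq[N_2]$, the set $Q_A$ is forbidden and $\{Y^A\}\cup Q_A$ is qualified. Hence $2\lambda_0=I(R;Y^A\mid Q_A)\leq H(Y^A)$, so each $R_i^Y\geq2$.

For the quantum rates, let $Y^{[N_2]}$ denote a constant, and consider sets $1\in A^-\subset A^+\subset[N_2]$. List the sets between them in order of non-increasing size as
\begin{eqnarray}
A_0=A^+,~A_1,~\cdots,~A_L=A^-, \qquad L=2^{|A^+\setminus A^-|}-1.
\end{eqnarray}
Write $\bar Y=(Y^{A_0},\cdots,Y^{A_L})$. For $1\leq i\leq L$, put
\begin{eqnarray}
S_i=(Y^{A_0},\cdots,Y^{A_{i-1}},Q_{A_i}), \qquad P_i=Q_{A^+\setminus A_i}.
\end{eqnarray}
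No earlier set of the list is contained in $A_i$, and $A_i\neq[N_2]$, so $S_i$ is forbidden. It becomes qualified when either $Y^{A_i}$ or $P_i$ is added. By (\ref{dec}) and (\ref{sec}), $I(R;Y^{A_i}\mid S_i)=2\lambda_0$ and $I(R;Y^{A_i}\mid S_i,P_i)=0$. Therefore
\begin{eqnarray}
I(P_i;Y^{A_i}\mid S_i)=I(R,P_i;Y^{A_i}\mid S_i)\geq I(R;Y^{A_i}\mid S_i)=2\lambda_0.
\end{eqnarray}
The chain rule and strong subadditivity now give
\begin{eqnarray}
I(Q_{A^+\setminus A^-};\bar Y\mid Q_{A^-}) &\geq& \sum_{i=1}^{L}I(Q_{A^+\setminus A^-};Y^{A_i}\mid Q_{A^-},Y^{A_0},\cdots,Y^{A_{i-1}}) \notag\\
&\geq& \sum_{i=1}^{L}I(P_i;Y^{A_i}\mid S_i)~\geq~2L\lambda_0. \label{chain}
\end{eqnarray}

Let $\mathcal{J}\subset[N_2]$ be non-empty. If $1\notin\mathcal{J}$, take $A^-=[N_2]\setminus\mathcal{J}$ and $A^+=[N_2]$. Then
\begin{eqnarray}
2\sum_{j\in\mathcal{J}}\lambda_j^Q~\geq~I(Q_{\mathcal{J}};\bar Y\mid Q_{A^-})~\overset{(\ref{chain})}{\geq}~2(2^{|\mathcal{J}|}-1)\lambda_0.
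\end{eqnarray}
If $1\in\mathcal{J}$, take $A^-=\{1\}$ and $A^+=\mathcal{J}$. The list is now half as long, and we use that $\bar Y$ is classical. Since $(\bar Y,Q_{\mathcal{J}})$ is qualified, $H(R\mid Q_{\mathcal{J}},\bar Y)=-\lambda_0$. Hence
\begin{eqnarray}
\sum_{j\in\mathcal{J}}\lambda_j^Q~\geq~H(Q_{\mathcal{J}}) &=& I(Q_{\mathcal{J}};\bar Y)+H(R,Q_{\mathcal{J}}\mid\bar Y)-H(R\mid Q_{\mathcal{J}},\bar Y)\notag\\
&\geq& I(Q_{\mathcal{J}\setminus\{1\}};\bar Y\mid Q_1)+\lambda_0\notag\\
&\overset{(\ref{chain})}{\geq}& (2^{|\mathcal{J}|}-2)\lambda_0+\lambda_0.
\end{eqnarray}
In both cases $\sum_{j\in\mathcal{J}}R_j^Q\geq2^{|\mathcal{J}|}-1$.

\subsection{Achievability}

Use the subset code with $\mathcal{T}=\{A:1\in A\}$. Set the key of $[N_2]$ to zero, draw the other keys independently and uniformly, and let $Y^A=(\alpha_A,\beta_A)$. Each classical share has $2$ bits.

Given some of the classical shares, the state of $R\mathcal{Q}$ is $\omega^{\mathcal{K}}$, where $\mathcal{K}$ consists of $[N_2]$ and the sets that index those shares. By (\ref{ext}), adding $Q_B$ gives a qualified set exactly when $B$ contains a member of $\mathcal{K}$. So Lemma \ref{lem:code} yields (\ref{dec}) and (\ref{sec}). This holds for any ordering of the quantum shares in the subset code, and space sharing gives the whole region.

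\section{Proof of Theorem \ref{thm:pointer}}\label{proof:pointer}

\subsection{Converse}

Take a scheme for $\mathcal{A}$ and a value $y$ of $\mathcal{Y}$ with positive probability. The set $\mathcal{Y}$ is forbidden, so $R$ is maximally mixed in the conditional state $\rho^{(y)}$. For each $B$, the quantity $I(R;\mathcal{Y},Q_B)$ is the average over $y$ of $I(R;Q_B)_{\rho^{(y)}}\in[0,2\lambda_0]$. The average is an endpoint of this interval, so every term equals it. Thus $\rho^{(y)}$ is a scheme for $\mathcal{A}_Q$ with the same quantum rates. This proves the second inclusion in (\ref{sandwich}).

\subsection{Achievability}

Take any scheme for $\mathcal{A}_Q$. By using many copies of it, we may assume that $\lambda_0$ is as large as we like. Encrypt $Q_0$ with a quantum one-time pad \cite{AMTW} and encode the result with this scheme. Write the key injectively as an element $k$ of $V=\mathbb{F}_2^{\kappa}$, where $\kappa=\lceil2\lambda_0\log_2q\rceil$.

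It suffices to share $k$ classically so that qualified sets recover it, and the data of each forbidden set have a distribution that does not depend on $k$. A qualified set then recovers both the ciphertext and the key. For a forbidden set, averaging over the key leaves the entire ciphertext independent of $R$.

\paragraph{Shifts.}
For $S\in\mathcal{S}$, let $F_S=\{D\in\mathcal{D}:D\sim S\}$. If $D\in F_S$, then $D\not\subset S$, so we can choose an index $j(D,S)$ with $Q_{j(D,S)}\in D\setminus S$. For $j\in[N_2]$, let $\delta_{S,j}:F_S\to\mathbb{F}_2$ be the indicator function of $\{D:j(D,S)=j\}$. Then
\begin{eqnarray}
\delta_{S,j}=0\mbox{ if }Q_j\in S, \qquad \sum_{j:Q_j\in D}\delta_{S,j}(D)=1\mbox{ for all }D\in F_S. \label{delta}
\end{eqnarray}

Let $\mathcal{F}$ be the family of all intersections of the sets $F_S$, including the empty intersection $\mathcal{D}$. For $F\in\mathcal{F}$, let $n(F)$ be the number of $S\in\mathcal{S}$ with $F\subset F_S$. The set $F$ is the intersection of these $F_S$. Together with the definition of $t$, this gives, for $F,G\in\mathcal{F}$,
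\begin{eqnarray}
G\subsetneq F~\Rightarrow~n(G)>n(F), \qquad\quad |F|>t~\Rightarrow~n(F)\leq t. \label{nF}
\end{eqnarray}
Fix $j$, and define
\begin{eqnarray}
W_F=\mathrm{span}_{\mathbb{F}_2}\big\{\delta_{S,j}|_F:~F\subset F_S\big\}\subset\mathbb{F}_2^F.
\end{eqnarray}
Let $\bar W_F$ be the set of functions $F\to V$ whose $\kappa$ coordinate functions all lie in $W_F$. For $G\subset F$, restriction maps $W_F$ into $W_G$ and $\bar W_F$ into $\bar W_G$.

\paragraph{Decoys.}
A {\em row} is a function $x:G\to V$ with $G\in\mathcal{F}$. We picture it as a vector indexed by $\mathcal{D}$ that is blank outside $G$. Let $\mathcal{L}$ be a multiset of rows. We write $\mathcal{L}|_F$ for the multiset obtained by blanking all entries outside $F$. We write $\mathcal{L}+z$ for the multiset obtained by adding the function $z$ to the non-blank entries of each row.

\begin{lemma}\label{lem:decoy}
For each $j$ there is a multiset $\mathcal{L}_j$ of at most $|\mathcal{F}|^{2t+1}2^{2t\kappa}$ rows that contains the zero function on $\mathcal{D}$ and satisfies
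\begin{eqnarray}
\mathcal{L}_j|_F+z=\mathcal{L}_j|_F \qquad\mbox{for all }F\in\mathcal{F}\mbox{ and }z\in\bar W_F. \label{inv}
\end{eqnarray}
\end{lemma}

\begin{proof}
For $F\in\mathcal{F}$, define the non-negative integers
\begin{eqnarray}
\big(a(F),b(F)\big)=\left\{\begin{array}{ll}\big(n(F)-\dim W_F,~n(F)\big),&|F|>t,\\ \big(2t-|F|,~2t+1-|F|\big),&|F|\leq t.\end{array}\right.
\end{eqnarray}
For $G\subsetneq F$ in $\mathcal{F}$, let $d(F,G)$ be the dimension of the kernel of the restriction map $W_F\to W_G$. We claim that
\begin{eqnarray}
a(F)+d(F,G)\leq a(G), \qquad b(F)<b(G). \label{pot}
\end{eqnarray}
There are three cases.
\begin{itemize}
\item $|G|>t$. The space $W_G$ is spanned by the image of $W_F$ and $n(G)-n(F)$ further vectors. So $\dim W_G\leq\dim W_F-d(F,G)+n(G)-n(F)$, which is the first inequality. The second follows from (\ref{nF}).
\item $|G|\leq t<|F|$. By (\ref{nF}), $a(F)+d(F,G)\leq n(F)\leq t\leq a(G)$ and $b(F)\leq t<b(G)$.
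\item $|F|\leq t$. The kernel consists of vectors supported on $F\setminus G$, so $d(F,G)\leq|F|-|G|$. Both inequalities follow.
\end{itemize}

Put $c_F=|\mathcal{F}|^{b(F)}2^{\kappa a(F)}$. We use only rows that belong to some $\bar W_G$. Their multiplicities are defined from large domains to small ones by
\begin{eqnarray}
\mu(x)=c_G-\sum_{F\in\mathcal{F}:\,F\supsetneq G}~\sum_{y\in\bar W_F:\,y|_G=x}\mu(y), \qquad x\in\bar W_G. \label{mu}
\end{eqnarray}
We check by induction that $0\leq\mu(x)\leq c_G$. The inner sum has at most $2^{\kappa d(F,G)}$ terms, each between $0$ and $c_F$. By (\ref{pot}) it is at most $c_G/|\mathcal{F}|$. The outer sum has fewer than $|\mathcal{F}|$ terms, so the claim follows. Hence (\ref{mu}) defines a multiset $\mathcal{L}_j$. The zero function on $\mathcal{D}$ has multiplicity $c_{\mathcal{D}}\geq1$.

Say that a row {\em extends} $x:G\to V$ if its domain contains $G$ and it agrees with $x$ there. By (\ref{mu}), for every $G\in\mathcal{F}$,
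\begin{eqnarray}
\#\{\mbox{rows of }\mathcal{L}_j\mbox{ that extend }x\}=\left\{\begin{array}{ll}c_G,&x\in\bar W_G,\\0,&x\notin\bar W_G.\end{array}\right. \label{count}
\end{eqnarray}
Let $G_0$ be the least member of $\mathcal{F}$. Every row extends exactly one function on $G_0$, so $|\mathcal{L}_j|=c_{G_0}2^{\kappa\dim W_{G_0}}$. This gives the size bound, since $b(G_0)\leq2t+1$ and $a(G_0)+\dim W_{G_0}\leq2t$.

It remains to prove (\ref{inv}). The family $\mathcal{F}$ is closed under intersection, so the rows of $\mathcal{L}_j|_F$ have domains in $\{G\in\mathcal{F}:G\subset F\}$. A multiset of such rows is determined by the number of its members that extend each such row. Indeed, the multiplicity of $x$ is this number minus the multiplicities of the proper extensions of $x$. For $\mathcal{L}_j|_F$ these numbers are given by (\ref{count}). They do not change when $z\in\bar W_F$ is added, because $z|_G$ lies in the group $\bar W_G$.
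\end{proof}

\paragraph{The scheme.}
Independently for each $j\in[N_2]$, draw a uniform function $r_j:\mathcal{D}\to V$. Form a table $T_j$ by listing the rows of $\mathcal{L}_j+r_j$ in uniformly random order. Its columns are indexed by $\mathcal{D}$. The {\em pointer} $w_j$ is the position of one designated copy of the row $r_j$. It is stored in $Q_j$ as a basis state.

For $D\in\mathcal{D}$, put
\begin{eqnarray}
e_D=k+\sum_{j:Q_j\in D}r_j(D). \label{eD}
\end{eqnarray}
Let the {\em packet} $P_D$ be a bit string that encodes $e_D$ and column $D$ of every table. Split $P_D$ into fresh uniform additive pieces, one for each classical share in $D$. If $D$ has no classical share, treat $P_D$ as public for the moment.

\paragraph{Decoding.}
A qualified set contains some $D\in\mathcal{D}$ and so obtains $P_D$. For each $Q_j\in D$, it reads $r_j(D)$ at position $w_j$ of column $D$ of $T_j$. It then finds $k$ from (\ref{eD}).

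\paragraph{Security.}
It is enough to consider $S\in\mathcal{S}$. Put $F=F_S$. For $D\notin F$, the set $S$ misses a piece of $P_D$, so the pieces it holds are independent noise. Apart from such noise and the randomness of the splitting, its view consists of
\begin{eqnarray}
(e_D)_{D\in F}, \qquad \mbox{the columns in }F\mbox{ of all tables}, \qquad (w_j)_{j:Q_j\in S}. \label{view}
\end{eqnarray}
This includes all public packets.

Let $k'=k+\Delta$ be another key. Define $r_j'(D)=r_j(D)+\delta_{S,j}(D)\Delta$ for $D\in F$, and $r_j'(D)=r_j(D)$ otherwise. The map $r\mapsto r'$ preserves the uniform distribution. We compare the views generated from $(k,r)$ and from $(k',r')$.

By (\ref{delta}), the values $e_D$, $D\in F$, are the same. Given $r$, the pairs $(T_j,w_j)$ are independent across $j$, so we can treat each $j$ separately. If $Q_j\in S$, then $r_j'=r_j$ and nothing changes. If $Q_j\notin S$, the view contains only a uniformly random ordering of the multiset $\mathcal{L}_j|_F+r_j|_F$. The function $\delta_{S,j}\Delta$ lies in $\bar W_F$, so by (\ref{inv}) this multiset equals $\mathcal{L}_j|_F+r_j'|_F$. Hence (\ref{view}) has the same distribution for $k$ and $k'$.

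We can now remove the public packets. Their joint distribution does not depend on $k$. Fix one value of positive probability as part of the scheme, and for each $k$ sample conditionally on this value. Decoding is unaffected, and the conditional distribution of each forbidden view still does not depend on $k$.

\paragraph{Rates.}
By Lemma \ref{lem:decoy}, each pointer takes at most
\begin{eqnarray}
2t\kappa+\big\lceil(2t+1)\log_2|\mathcal{F}|\big\rceil \label{size}
\end{eqnarray}
bits. This is $4t\lambda_0+O(1)$ qudits, where the constant does not depend on $\lambda_0$. Letting $\lambda_0\to\infty$ proves the first inclusion in (\ref{sandwich}).

\begin{remark}
The tables may have a number of rows exponential in $\lambda_0$. The scheme therefore saves quantum storage at a very large cost in classical storage.
\end{remark}

\section{Proof of Theorem \ref{thm:gap}}\label{proof:gap}

In this section, $m=N_2$ is sufficiently large and
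\begin{eqnarray}
\tau=m^5, \qquad N=\binom{m-1}{\lfloor(m-1)/2\rfloor}, \qquad\mbox{so that}\qquad \frac{2^{m-1}}{m}\leq N\leq2^m.
\end{eqnarray}

\subsection{The Access Structure}

We need an integer matrix of low rank, with unit diagonal, whose zeros are well spread.

\begin{lemma}\label{lem:matrix}
There are integer vectors $u_1,\cdots,u_N,v_1,\cdots,v_N$ of length $\ell\leq5m^{15}$ such that the matrix $E_{i,c}=v_c^{\top}u_i$ has $E_{c,c}=1$ for all $c$, and every $\tau\times\tau$ submatrix of it contains a zero.
\end{lemma}

\begin{proof}
Let $K$ be a power of two with $m^{15/2}\leq K<2m^{15/2}$. Let $\Gamma_1,\cdots,\Gamma_N\subset\mathbb{F}_K^2$ be the graphs of distinct polynomials of degree less than $m$. Each has $K$ points, and any two have fewer than $m$ points in common.

We use the following consequence of the de Moivre--Laplace theorem. There is a constant $\gamma>0$ such that, for large $K$ and $K/2\leq n\leq K$, a binomial variable with parameters $(n,1/2)$ takes each integer value within $\sqrt K/4$ of $n/2$ with probability at least $\gamma/\sqrt K$.

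Let $\Omega$ be a uniformly random subset of $\mathbb{F}_K^2$, and fix $\mathcal{I}\subset[N]$ of size $\tau$. We bound the probability of the event
\begin{eqnarray}
|\Omega\cap\Gamma_i|\neq K/2\quad\mbox{for all }i\in\mathcal{I}. \label{bad}
\end{eqnarray}
Call a point {\em shared} if it lies on at least two of the graphs $\Gamma_i$, $i\in\mathcal{I}$. Suppose that $\Gamma_i$ has $s_i$ shared points, of which $\xi_i$ are in $\Omega$. Then $s_i\leq\tau m=m^6\leq K/2$. By Hoeffding's inequality \cite{Hoeffding},
\begin{eqnarray}
\Pr\big(|\xi_i-s_i/2|>\sqrt K/4\big)\leq2e^{-K/(8m^6)}\leq2e^{-m^{3/2}/8}.
\end{eqnarray}
Condition on which shared points are in $\Omega$, and suppose that none of these deviations occurs. The numbers of unshared points of the $\Gamma_i$ in $\Omega$ are independent binomial variables with parameters $(K-s_i,1/2)$. The $i$-th one equals $K/2-\xi_i$ with probability at least $\gamma/\sqrt K$. So (\ref{bad}) has probability at most
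\begin{eqnarray}
2\tau e^{-m^{3/2}/8}+e^{-\gamma\tau/\sqrt K}\leq2m^5e^{-m^{3/2}/8}+e^{-\gamma m^{5/4}/\sqrt2}. \label{prob}
\end{eqnarray}

Now draw $\Omega_1,\cdots,\Omega_N$ independently, where $\Omega_c$ is uniform subject to $|\Omega_c\cap\Gamma_c|=K/2+1$. This condition has probability at least $\gamma/\sqrt K$. Hence $\Omega_c$ satisfies (\ref{bad}) with probability at most $\sqrt K/\gamma$ times (\ref{prob}), which is below $2^{-3m}$ for large $m$.

Set $E_{i,c}=|\Omega_c\cap\Gamma_i|-K/2$. Then $E_{c,c}=1$. The probability that some $\tau\times\tau$ submatrix has no zero is at most $N^{2\tau}2^{-3m\tau}<1$, so we may fix a choice for which there is none. Finally, let $u_i$ be the indicator vector of $\Gamma_i$ followed by $1$, and let $v_c$ be the indicator vector of $\Omega_c$ followed by $-K/2$. Their length is $K^2+1\leq5m^{15}$.
\end{proof}

Take $N_1=N$ classical shares. Let $A_1,\cdots,A_N$ be the subsets of $[m]$ that contain $1$ and have size $1+\lfloor(m-1)/2\rfloor$. For $c\in[N]$, put
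\begin{eqnarray}
\mathcal{I}_c=\{i\neq c:E_{i,c}\neq0\}, \qquad D_c=\{Y_c\}\cup Q_{A_c}, \qquad S_c=Y_{\mathcal{I}_c}\cup Q_{A_c}.
\end{eqnarray}
A set of shares belongs to $\mathcal{A}$ if at least one of the following holds.
\begin{enumerate}
\item It contains some $D_c$.
\item It contains $Q_1$ and at least $\tau$ classical shares, and it is not contained in any $S_c$.
\end{enumerate}
Both conditions are preserved by adding shares, and both require $Q_1$. So $\mathcal{A}$ is a feasible access structure. Each $S_c$ is forbidden: $D_i\subset S_c$ would force $A_i\subset A_c$, hence $i=c$, whereas $c\notin\mathcal{I}_c$.

\subsection{Converse for Stabilizer Schemes}

Label the Pauli operators on $\mathcal{Y}R\mathcal{Q}$, up to phase, by vectors over $\mathbb{Z}_q$ with two coordinates per qudit or digit. For a stabilizer scheme, let $\mathcal{G}$ be the additive group generated by the labels of the operators that define $\rho$. For a set $T$ of systems, let $\mathcal{G}_T$ be the subgroup of labels supported on $T$.

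With suitable phases, $\rho$ is proportional to the sum of the Pauli operators with labels in $\mathcal{G}$. Its marginal on $T$ is proportional to the corresponding sum over $\mathcal{G}_T$. This marginal is a normalized projector, with $H(T)=\log_q\dim T-\log_q|\mathcal{G}_T|$. As $R$ is maximally mixed, $\mathcal{G}_R=\{0\}$. So for a set $T$ of shares,
\begin{eqnarray}
I(R;T)=\log_q\frac{|\mathcal{G}_{RT}|}{|\mathcal{G}_T|}=\log_q|\pi_R(\mathcal{G}_{RT})|, \label{stab}
\end{eqnarray}
where $\pi_R$ extracts the coordinates of $R$.

Put $d=2\lambda_0$ and $h=2\sum_j\lambda_j^Q$. By (\ref{dec}) and (\ref{stab}), $\pi_R$ maps $\mathcal{G}_{RD_i}$ onto $\mathbb{Z}_q^d$. Choosing preimages of the standard basis gives a linear map $g_i:\mathbb{Z}_q^d\to\mathcal{G}_{RD_i}$ with $\pi_R(g_i(x))=x$. Let $\mathbf{G}_i$ be the $(d+h)\times d$ matrix for which $\mathbf{G}_ix$ is the $R\mathcal{Q}$ part of $g_i(x)$. We claim that
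\begin{eqnarray}
\mathbf{G}_cx=\sum_{i\in\mathcal{I}_c}\mathbf{G}_ix_i \quad\Rightarrow\quad x=0. \label{indep}
\end{eqnarray}
Indeed, consider $g=\sum_{i\in\mathcal{I}_c}g_i(x_i)\in\mathcal{G}$. Its classical part is supported on $Y_{\mathcal{I}_c}$. Its $R\mathcal{Q}$ part equals $\mathbf{G}_cx$, which is supported on $RQ_{A_c}$. Thus $g\in\mathcal{G}_{RS_c}$ and $\pi_R(g)=x$. Since $S_c$ is forbidden, (\ref{sec}) and (\ref{stab}) give $x=0$.

By (\ref{indep}), the rule $\mathbf{G}_cx+\sum_{i\in\mathcal{I}_c}\mathbf{G}_ix_i\mapsto x$ defines a homomorphism from a subgroup of $\mathbb{Z}_q^{d+h}$ to $\mathbb{Z}_q^d$. It extends to all of $\mathbb{Z}_q^{d+h}$, because characters of a subgroup of a finite abelian group extend to the whole group. So there are $d\times(d+h)$ matrices $\mathbf{H}_c$ with
\begin{eqnarray}
\mathbf{H}_c\mathbf{G}_c=\mathbf{I}_d, \qquad \mathbf{H}_c\mathbf{G}_i=\mathbf{0}\quad\mbox{for }i\in\mathcal{I}_c. \label{HG}
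\end{eqnarray}

Reduce modulo a prime $p$ that divides $q$. Over $\mathbb{F}_p$, consider the $N\times N$ block matrix whose $(c,i)$ block is
\begin{eqnarray}
E_{i,c}\,\mathbf{H}_c\mathbf{G}_i=(v_c^{\top}\otimes\mathbf{H}_c)(u_i\otimes\mathbf{G}_i). \label{block}
\end{eqnarray}
Its diagonal blocks are $\mathbf{I}_d$. For $i\neq c$, either $E_{i,c}=0$ or $i\in\mathcal{I}_c$, so the block is zero by (\ref{HG}). The matrix is thus the identity of size $Nd$. The right side of (\ref{block}) factors it through a space of dimension $\ell(d+h)$. Hence $Nd\leq\ell(d+h)$, and
\begin{eqnarray}
\sum_jR_j^Q=\frac{h}{d}\geq\frac{N}{\ell}-1\geq\frac{2^m}{10m^{16}}-1.
\end{eqnarray}

\subsection{Achievability}

We show that $t(\mathcal{A})\leq\tau$. Take $\mathcal{D}'\subset\mathcal{D}$ and $\mathcal{S}'\subset\mathcal{S}$ with $D\sim S$ for all $D\in\mathcal{D}'$ and $S\in\mathcal{S}'$. Let $Y_{\mathcal{I}}$ be the set of classical shares that occur in members of $\mathcal{D}'$. Every member of $\mathcal{S}'$ contains $Y_{\mathcal{I}}$.

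If $|\mathcal{I}|<\tau$, no member of $\mathcal{D}'$ satisfies condition 2. By minimality, each one equals some $D_c$ with $c\in\mathcal{I}$. So $|\mathcal{D}'|<\tau$.

If $|\mathcal{I}|\geq\tau$, each member of $\mathcal{S}'$ either omits $Q_1$ or is contained in some $S_c$, since it fails condition 2. By maximality, it is either the set of all shares except $Q_1$, or a set $S_c$ with $\mathcal{I}\subset\mathcal{I}_c$. By Lemma \ref{lem:matrix}, fewer than $\tau$ indices $c$ satisfy $\mathcal{I}\subset\mathcal{I}_c$. So $|\mathcal{S}'|\leq\tau$.

The set $\mathcal{Y}\cup\{Q_1\}$ satisfies condition 2, so $\mathcal{A}_Q$ consists of all sets that contain $Q_1$. Storing the secret in $Q_1$ shows that $(1,0,\cdots,0)\in\mathcal{R}^Q(\mathcal{A}_Q)$. Theorem \ref{thm:pointer} now gives $\sigma(\mathcal{A})\leq1+4\tau m=4m^6+1$.

\begin{remark}
A polynomial bound holds even for a one-qubit secret. Suppose a set satisfies condition 2. Keep $Q_1$ and $\tau$ of its classical shares. Fewer than $\tau$ of the sets $S_c$ contain these, and one more share suffices to escape each of them. So every minimal qualified set has at most $2\tau$ classical shares. Also, all but at most $N+1$ maximal forbidden sets have fewer than $\tau$ classical shares. Hence $\log_2(|\mathcal{D}|+|\mathcal{S}|)=O(\tau m)$. By (\ref{nF}), each member of $\mathcal{F}$ is specified by at most $\tau$ members of $\mathcal{D}$ or at most $\tau$ members of $\mathcal{S}$, so $\log_2|\mathcal{F}|=O(\tau^2m)$. With $\kappa=2$, the bound (\ref{size}) gives $O(m^{16})$ qubits per quantum share.
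\end{remark}

\end{document}
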